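# A short derivation of Simplex ETF optimality in the limit of vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papyan, Han, and Donoho explained the geometry of Neural Collapse through a design problem: choose $C$ class-means in the unit ball, and a linear classifier, so that misclassification decays as fast as possible when Gaussian noise vanishes. Their Theorem 5 states that the best error exponent is $C/(4(C-1))$, that exactly the Simplex Equiangular Tight Frames (ETFs) attain it, and that the self-dual classifier is optimal for them. We prove the whole theorem from two short lemmas: (S1) the exponent of any classifier is half the square of its *safe radius*; and (S2) points in the unit ball that are at least as far apart as those of a Simplex ETF form a Simplex ETF. The proof needs no optimal test, no pairwise error probabilities, and no computation of decision boundaries. Its only quoted input is the polar decomposition of a matrix.

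**Significance.** The class-means of trained deep classifiers often approach a regular simplex. This paper gives a one-page account of why an ideal feature designer would choose that shape. When noise is small, all that matters about a classifier is the size of the balls around the class-means that it labels correctly. Those balls cannot overlap, and only the simplex makes room for the largest ones.

## 1. Introduction

Deep networks trained past zero classification error tend to develop a common last-layer geometry, which Papyan, Han, and Donoho (1) documented and named **Neural Collapse**. Activations concentrate at their class-means, the centered means spread into a regular simplex, and the classifier aligns with them. The main theoretical result of (1), its Theorem 5, shows that this simplex is the unique solution of an idealized feature design problem.

That problem ranges over means and classifiers jointly. It is therefore natural to ask first how well the best test separates two classes, and then to assemble the pairwise answers. The earlier arguments known to us all proceed in this way. We show that the pairwise analysis can be skipped, because the exponent of an *arbitrary* classifier can be evaluated directly. Two steps remain:

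**(S1) The exponent is a radius:** Let the **safe radius** $r$ be the largest radius within which almost every noise vector is harmless to every class. Then the error exponent is $r^2/2$, and the class-means are at least $2r$ apart.

**(S2) The simplex is rigid:** A configuration in the unit ball that is as well separated as the simplex has a Gram matrix entrywise below that of the simplex. Summing the entries shows that the two matrices coincide.

Both steps use classical ideas, namely Laplace's method and Rankin's simplex argument, which we credit in Section 6. Our contribution is the shorter route from these ideas to the theorem.

**Definition 1 (Simplex ETF).** For $C\ge2$, let $\mathbf 1\in\mathbb R^C$ be the all-ones vector and put
$$
M^\star=\sqrt{\frac{C}{C-1}}\Big(I-\frac1C\mathbf 1\mathbf 1^\top\Big).
$$
A (unit-norm) *Simplex ETF* is a matrix $UM^\star$ with $U\in\mathbb R^{C\times C}$ orthogonal.

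The matrix $M^\star$ is a positive multiple of an orthogonal projection, so it is symmetric and positive semidefinite. Every Simplex ETF has Gram matrix $(M^\star)^2$, whose entries equal $1$ on the diagonal, equal $-1/(C-1)$ off it, and sum to zero. The columns of a Simplex ETF are thus unit vectors at mutual distance
$$
\Delta=\sqrt{\frac{2C}{C-1}} .
$$

## 2. Setting and result

### A. Model

We use the model of (1). A *codebook* is a matrix $M=[\mu_1,\dots,\mu_C]\in\mathbb R^{C\times C}$ whose columns, the class-means, have Euclidean norm $\|\mu_c\|\le1$. A label $\gamma$ is drawn uniformly from $\{1,\dots,C\}$, and one observes
$$
h=\mu_\gamma+z,\qquad z\sim\mathcal N(0,\sigma^2I)\ \text{ independent of }\gamma .
$$
A *decoder* is a measurable map $\hat\gamma:\mathbb R^C\to\{1,\dots,C\}$ that does not depend on $\sigma$. The *linear decoder* with weights $W\in\mathbb R^{C\times C}$ and biases $b\in\mathbb R^C$ returns the index of the largest entry of $Wh+b$. Ties may be broken by any fixed measurable rule.

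### B. Error exponent

A codebook and decoder are scored by
$$
\beta=\lim_{\sigma\to0}-\sigma^2\log P_\sigma\{\hat\gamma(h)\ne\gamma\},
$$
written $\beta(M,W,b)$ when the decoder is linear. The existence of this limit is part of Lemma 2.

### C. Theoretical result

**Theorem 1 (Theorem 5 in (1)).** *Over all codebooks and linear decoders,*
$$
\beta^\star:=\max_{M,W,b}\beta(M,W,b)=\frac14\cdot\frac{C}{C-1}.
$$
*Every codebook attaining $\beta^\star$ has the form $M=UM^\star$ with $U$ orthogonal. Conversely, each such codebook attains $\beta^\star$ with $W=M^\top=M^\star U^\top$ and $b=0$. In particular, $\beta(M^\star,M^\star,0)=\beta^\star$.*

The proof is given in Section 4B, after the two lemmas.

## 3. The safe radius

Fix a codebook and any decoder. Collect all harmful noise vectors in the single set
$$
E=\{z\in\mathbb R^C:\ \hat\gamma(\mu_c+z)\ne c\ \text{ for some }c\}.
$$
Write $B_s=\{z:\|z\|<s\}$, and let $\operatorname{vol}$ denote Lebesgue measure. The safe radius is
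$$
r=\sup\{s\ge0:\ \operatorname{vol}(E\cap B_s)=0\}.
$$

**Lemma 2 (The exponent is a radius).** *We have $2r\le\|\mu_c-\mu_{c'}\|$ for all $c\ne c'$. The limit $\beta$ exists and equals $r^2/2$.*

*Proof.* The set $E\cap B_r$ is a countable union of null sets, so the decoder returns $c$ almost everywhere on $\mu_c+B_r$. Open balls that meet do so in positive volume. These $C$ balls are therefore disjoint, which proves the first claim and shows that $r$ is finite.

Given $z$, the probability of error is zero if $z\notin E$, and lies between $1/C$ and $1$ if $z\in E$. Hence
$$
P_\sigma\{\hat\gamma(h)\ne\gamma\}=\frac{\kappa_\sigma}{(2\pi\sigma^2)^{C/2}}\int_Ee^{-\|z\|^2/(2\sigma^2)}\,dz,
\qquad \frac1C\le\kappa_\sigma\le1 .
$$
For $s>r$ and $0<\sigma\le1$,
$$
e^{-s^2/(2\sigma^2)}\operatorname{vol}(E\cap B_s)
\ \le\ \int_Ee^{-\|z\|^2/(2\sigma^2)}\,dz
\ \le\ e^{-r^2/(2\sigma^2)}\int_{\mathbb R^C}e^{(r^2-\|z\|^2)/2}\,dz .
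$$
The left inequality restricts the integral to $B_s$. The right one holds because $r^2-\|z\|^2\le0$ almost everywhere on $E$, so that $(r^2-\|z\|^2)/\sigma^2\le r^2-\|z\|^2$ there.

The volume on the left and the integral on the right are positive, finite, and independent of $\sigma$. Since $\sigma^2\log\sigma\to0$, the lower and upper limits of $-\sigma^2\log P_\sigma\{\hat\gamma(h)\ne\gamma\}$ both lie in $[r^2/2,\ s^2/2]$. Let $s\downarrow r$. ∎

## 4. Optimality of the Simplex ETF

### A. Rigidity

We use the *polar decomposition* (2, Section 7.3): every real square matrix $M$, singular or not, equals $U(M^\top M)^{1/2}$ for some orthogonal $U$. Here $(M^\top M)^{1/2}$ is the unique positive semidefinite square root.

**Lemma 3 (The simplex is rigid).** *A codebook with $\|\mu_c-\mu_{c'}\|\ge\Delta$ for all $c\ne c'$ is a Simplex ETF.*

*Proof.* We have $\langle\mu_c,\mu_c\rangle\le1$ and, for $c\ne c'$,
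$$
\langle\mu_c,\mu_{c'}\rangle=\frac{\|\mu_c\|^2+\|\mu_{c'}\|^2-\|\mu_c-\mu_{c'}\|^2}{2}\le1-\frac{\Delta^2}{2}=-\frac1{C-1}.
$$
So every entry of $(M^\star)^2-M^\top M$ is nonnegative. These entries sum to $-\|M\mathbf 1\|^2\le0$, so all of them vanish. Thus $(M^\top M)^{1/2}=M^\star$, and the polar decomposition gives $M=UM^\star$. ∎

### B. Proof of Theorem 1

The claimed optimal value is $\Delta^2/8$.

Suppose a codebook and decoder have $\beta\ge\Delta^2/8$. By Lemma 2,
$$
\Delta\le2r\le\|\mu_c-\mu_{c'}\|\qquad\text{for all }c\ne c'.
$$
By Lemma 3, $M=UM^\star$. The distances on the right then equal $\Delta$, so $2r=\Delta$ and $\beta=\Delta^2/8$. Hence no design exceeds $\Delta^2/8$, and only Simplex ETFs can reach it.

Conversely, take $M=UM^\star$, $W=M^\top$, and $b=0$. The means have equal norms, so the largest score $\langle\mu_c,h\rangle$ belongs to the mean nearest to $h$. If $\|z\|<\Delta/2$, the triangle inequality makes $\mu_c$ the unique mean nearest to $\mu_c+z$. Thus $r\ge\Delta/2$, and Lemma 2 gives $\beta\ge\Delta^2/8$. Equality holds by the previous paragraph. ∎

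## 5. Discussion

The upper bound and the uniqueness of the codebook never used linearity. Theorem 1 therefore remains true when the maximum ranges over all decoders.

The ambient dimension is equally inessential. For means and noise in $\mathbb R^p$ with $p\ge C$, the Gaussian normalization in Lemma 2 becomes $(2\pi\sigma^2)^{p/2}$, and the polar factor in Lemma 3 becomes a $p\times C$ matrix with $U^\top U=I$. The proof is otherwise unchanged, so the sufficiency argument by which (1) reduces to $\mathbb R^C$ is not needed.

## 6. Related works

### A. The original derivation

The supplement of (1) proves the theorem through thirteen auxiliary statements. The table shows what takes their place.

| Task | In the supplement of (1) | Here |
|---|---|---|
| Evaluate the exponent | A quoted large-deviations lemma, applied to each pairwise error event | One two-sided estimate on one set |
| Bound it by distances | The minimax Neyman–Pearson test | Disjointness of balls |
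| Find the best codebooks | Minimal enclosing spheres, rescaling, a correlation bound, its equality case, and matched singular value decompositions | One entrywise comparison and the polar decomposition |
| Show attainment | Locating the nearest point of each decision boundary | The triangle inequality |

The view of the exponent as half a squared distance to an error set is already in (1), as is the summation of Gram entries.

Dropping the rescaling step also removes a small flaw. Lemmas 7 and 8 of that supplement assert that $C$ affinely independent points all lie on their minimal enclosing sphere, and that all their distances can be strictly increased if some point is interior to the unit ball. The points $e_1,\,-e_1,\,e_2/2$ in $\mathbb R^3$ contradict both assertions. Our Lemma 3 treats interior points directly, so the theorem is unaffected.

### B. Signal design for the Gaussian channel

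The link between Gaussian decoding and packing is classical (3, 4), as is the asymptotic optimality of the simplex (5). The shortest earlier route to Theorem 1 that we know is assembled from this literature:

1. Show that nearest-mean decoding minimizes the error probability.
2. Express each pairwise error probability as a one-dimensional Gaussian tail.
3. Bound the total error below by a closest pair, and above by a union bound over pairs.
4. Apply the asymptotics of the Gaussian tail.
5. Prove the simplex bound on the minimum distance and analyze its equality case.

Gao et al. (6, Theorem 3.1) carry out a version of steps 1–4 in the context of Neural Collapse. Zlatanov (7, Proposition 1 and Section VI) records the resulting expansion for unit-norm codebooks and treats the simplex.

In our proof, steps 1–3 give way to two immediate observations: the error probability is within a factor $C$ of $P_\sigma\{z\in E\}$, and balls carrying different labels are disjoint. The estimate in Lemma 2 replaces step 4 and is no longer than a proof of that step alone. It also shows that $\beta(M,W,b)$ exists for suboptimal decoders, which the five steps leave to a separate argument. The saving in step 5 is modest: the bound and its equality case become one statement.

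### C. Sources of the two lemmas

The estimate in Lemma 2 is the elementary Laplace principle underlying large-deviations theory (8). It is the standard proof that $\|f\|_q\to\|f\|_\infty$, applied to $f(z)=e^{-\|z\|^2/2}$ on $E$ with $q=\sigma^{-2}$. Disjointness of decoding balls is the usual sphere-packing argument of coding theory. Lemma 3 is Rankin's simplex argument (9), presented for unit vectors in (10, Proposition 4.1), with inequality allowed on the diagonal. We claim none of these devices as new.

### D. Optimality at a fixed noise level

Recent preprints of Mulgund (11) and of Su, Yang, Xu, and I (12) establish the Weak Simplex Conjecture and its equality cases: the simplex uniquely minimizes the error probability at every noise level. Those results are much deeper than Theorem 1, and we do not use them. Their uniqueness statement does not by itself give uniqueness for the exponent, since two different error probabilities can decay at the same exponential rate.

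## 7. Conclusion

In the limit of vanishing noise, a classifier is measured by its safe radius alone. Correctly labeled balls must be disjoint, and one comparison of Gram matrices shows that only the Simplex ETF accommodates balls of radius $\Delta/2$. The optimal exponent, the uniqueness of the optimal class-means, and the optimality of the self-dual classifier follow together.
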